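# Local Imprecision and Global Geometry: Recovering a Reversible Diffusion from the Ergodic Limit of an Imprecise Markov Semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the long-run behavior of an imprecise Markov semigroup $\mathbf Q$ reveals about its state space. Here $\mathbf Q$ is a family of smooth, elliptic, non-explosive diffusions. One of them, the reference model, is a reversible diffusion with finite invariant measure on a complete connected Riemannian manifold. We observe the upper and lower ergodic limits of the Nisio semigroup only for observables supported in an open window, on which the reference generator is known. For a single model, these data give only the invariant measure on the window. We prove that if $\mathbf Q$ has at least two models, all coinciding outside a compact subset of the window, then the data determine the entire manifold up to isometry, together with the reference diffusion. It suffices to know the gap between the upper and lower limits up to a bounded factor. We then let the ambiguity be unknown and confined to one side of a compact connected separating hypersurface, and show that the data in any collar of the hypersurface determine the other side.

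## 1. Introduction

An ergodic Markov process forgets its initial state, and its equilibrium forgets most of its dynamics. Consider Brownian motion on a closed manifold, and an observer who knows a small region and measures the long-run probabilities of events in it. The only thing this observer learns about the rest of the manifold is its volume.

Caprio and Chen (2024) describe ambiguity about the dynamics by an *imprecise Markov semigroup*, that is, a family $\mathbf Q$ of Markov semigroups. If the model in force may be switched according to the current state, upper expectations evolve under the Nisio semigroup of $\mathbf Q$. The long-run expectation of an observable $f$ is then an interval $[\mathcal R^-(f),\mathcal R(f)]$. Their theme is that the geometry of the state space governs this limit, and they obtain it from curvature and contraction bounds.

Our goal is a converse: to recover the geometry from the limit. We work with families of smooth, elliptic, non-explosive diffusions that contain a reversible reference model, with finite invariant measure, on a complete connected manifold. The observer knows the reference generator on an open *window* $O$, and knows the long-run imprecision $\mathcal R(f)-\mathcal R^-(f)$ for $f$ supported in $O$. Assuming that $\mathbf Q$ is not a singleton, we prove the following.

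- If the models differ only within a compact subset of $O$, these data determine the whole manifold, its metric and the reference diffusion (Theorem 9). The window may be arbitrarily small, and any two distinct models suffice.
- Suppose instead that $O$ is a collar of a compact connected separating hypersurface, and that the models differ on one side only. Then the data determine the other side (Theorem 13). Nothing about the ambiguous side needs to be known outside the collar.

In both cases the imprecision is needed only up to a bounded factor. No curvature bound is used.

The proof has two parts. First, wherever the models agree, every limiting law is a time slice of a solution of the heat equation, and such slices have the unique continuation property. This lets the observer tell which local solutions of the resolvent equations extend to the whole manifold. Equilibrium data thus yield the heat kernel, but only after an operator $W$, the difference of two generators, has been applied to it. Second, we show that these incomplete data determine the manifold for every nonzero $W$ (Theorem 11).

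Earlier work mostly concerns existence and uniqueness of the limit. See de Cooman et al. (2009) and De Bock (2017) for finite chains, and Hu et al. (2015) and Zhao and Zhao (2026) for diffusions. Feng and Zhao (2026) prove that the invariant expectation of $G$-Brownian motion on a closed manifold equals the volume mean only when there is no ambiguity. Liu and Liu (2025) give conditions under which coefficients of a precise equation can be identified from its invariant measure. In all these works the state space is given. Related results on geometric inverse problems are discussed at the end of Section 3.

Section 2 sets up the framework and studies the limiting laws. Sections 3 and 4 prove the two rigidity theorems, and Section 5 concludes. Appendix A proves Theorem 11. Appendix B states the classical results that we use.

## 2. Imprecise Diffusions and their Ergodic Limit

By a *weighted manifold* $(E,g,\mu)$ we mean a smooth, complete, connected Riemannian manifold without boundary, with a measure $\mu$ of smooth positive density. Its generator is
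$$L=\Delta_g+\nabla\log\frac{d\mu}{d\mathrm{vol}_g}\cdot\nabla .$$
We write $P_t$ for its semigroup, $p_t$ for the symmetric heat kernel with respect to $\mu$, and $G_\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt$ for the resolvent, $\lambda>0$. A star denotes the formal adjoint in $\mathbb L^2(\mu)$. An *isomorphism* is a diffeomorphism carrying one generator to the other. It is an isometry, and it preserves the measure up to a constant factor.

If $\mu$ is a probability measure, the diffusion is recurrent, hence non-explosive, and $P_tf\to\mu(f)$ in $\mathbb L^1(\mu)$ for bounded $f$. Itô's formula then gives
$$u \text{ smooth and bounded},\quad (\lambda-L)u=k\in C_c^\infty(E)\quad\Longrightarrow\quad u=G_\lambda k. \tag{1}$$

**Definition 1 (Imprecise Diffusion).** Let $(E,g,\mu)$ be a weighted manifold with $\mu(E)=1$. An *imprecise diffusion* on it is a family $\mathbf Q=\{(P^\theta_t)_{t\ge0}\}_{\theta\in\Theta}$ of semigroups of non-explosive diffusions that contains the *reference model* $(P_t)_{t\ge0}$. The generators $L_\theta$ are elliptic with smooth coefficients. The operators $W=L_\theta-L$ are the *discrepancies* of $\mathbf Q$. We say that $\mathbf Q$ is *precise* on an open set if all discrepancies vanish there.

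Both the drift and the diffusion matrix may be ambiguous. Only the reference model must be reversible, and no uniformity in $\theta$ is required.

Following Nisio (1976), and in the notation of Caprio and Chen (2024), for bounded Borel $f$ we put
$$\overline T_tf=\sup_\theta P^\theta_tf,\qquad T^\pi_tf=\overline T_{t_1-t_0}\cdots\overline T_{t_n-t_{n-1}}f,\qquad T_tf=\sup_\pi T_t^\pi f,$$
where $\pi=(t_0,\dots,t_n)$ runs over the partitions of $[0,t]$.

A *switching rule* consists of such a partition and Borel maps $\theta_i:E\to\Theta$ with countable range. Its process $X$ starts from $\mu$ and follows the model $\theta_i(X_{t_i})$ during $[t_i,t_{i+1}]$. Its *terminal law* is the law of $X_t$.

**Lemma 2 (Ergodic Limit).** For bounded Borel $f$, the functions $T_tf$ converge in $\mathbb L^1(\mu)$ to the constant $\mathcal R(f)=\sup_t\mu(T_tf)$. This constant is the supremum of $m(f)$ over all terminal laws $m$.

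*Proof.* By ellipticity, $P_t^\theta f$ is continuous for $t>0$. All the suprema above are therefore suprema of lower semicontinuous functions, and each can be taken over a countable subfamily. Moreover, $T^\pi_tf$ increases when $\pi$ is refined. Monotone convergence gives
$$\mu(T_tf)=\sup_\pi\mu(T^\pi_tf),\qquad T_{t+s}f\ge P_sT_tf.$$
Choosing nearly optimal models from the countable subfamilies shows that $\mu(T_tf)$ is the supremum of $m(f)$ over terminal laws with horizon $t$.

Since $\mu$ is invariant for $P_s$, the map $t\mapsto\mu(T_tf)$ is nondecreasing, and
$$\|T_{t+s}f-P_sT_tf\|_{\mathbb L^1(\mu)}\le\mathcal R(f)-\mu(T_tf).$$
Let $s\to\infty$ and then $t\to\infty$. ∎

In particular, $\mathcal R$ is the limit studied by Caprio and Chen whenever their hypotheses also hold.

**Definition 3 (Long-Run Imprecision).** Put $\mathcal R^-(f)=-\mathcal R(-f)$. The *long-run imprecision* of $f$ is the seminorm
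$$\mathcal I(f)=\mathcal R(f)-\mathcal R^-(f).$$
We denote by $\mathcal C$ the vaguely closed convex hull of the terminal laws.

The set $\mathcal C$ is a vaguely compact convex set of subprobability measures, and
$$\mathcal I(f)=\max_{m_1,m_2\in\mathcal C}(m_1-m_2)(f),\qquad f\in C_c(E). \tag{2}$$
We first bound $\mathcal I$ from below.

**Lemma 4 (Imprecision Dominates the Linear Response).** For every discrepancy $W$, every $\lambda>0$ and every $\varphi\in C_c^\infty(E)$, there is a constant $C$ such that
$$\Big|\int_E\varphi\;WG_\lambda f\,d\mu\Big|\le C\,\mathcal I(f),\qquad f\in C_c^\infty(E).$$

*Proof.* Write $W=L_\theta-L$. By linearity in $\varphi$, we may assume that $0\le\varphi\le\frac12$ and that $\rho:=1+G_\lambda W^*\varphi\ge\frac12$. Then $\beta=\varphi/\rho$ is smooth, compactly supported and $[0,1]$-valued. Hence $L_\beta=L+\beta W$ is elliptic. Let $P^\beta_t$ be its diffusion semigroup.

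*Step 1: $P^\beta_tf\le T_tf$.* Put $v_s=P^\beta_sf$. The functions $L_\beta^jv_s=P^\beta_sL_\beta^jf$ are bounded for each $j$, and $L_\beta=L$ off a compact set. So $Lv_s$ and $L^2v_s$ are bounded uniformly in $s\le t$. As $h\downarrow0$, uniformly on $E$ and in $s\le t$,
$$v_{s+h}=v_s+hL_\beta v_s+O(h^2),\qquad P_hv_s=v_s+hLv_s+O(h^2).$$
Also, $P_h^\theta v_s=v_s+hL_\theta v_s+o(h)$ uniformly on the support of $\beta$. Therefore
$$v_{s+h}=(1-\beta)P_hv_s+\beta P^\theta_hv_s+o(h)\le\overline T_hv_s+o(h).$$
Iterating along uniform partitions of vanishing mesh proves the claim.

*Step 2: The measure $\rho\mu$ is dominated by $\mathcal R$.* By the definition of $\rho$,
$$\int k\rho\,d\mu=\lambda\,\mu(G_\lambda k)+\int\varphi\;WG_\lambda k\,d\mu,\qquad k\in C_c^\infty(E). \tag{3}$$
The function $v=\int_0^\infty e^{-\lambda t}P^\beta_tf\,dt$ is smooth and bounded, and $(\lambda-L)v=f+\beta Wv$. By (1), $v=G_\lambda(f+\beta Wv)$. Take $k=f+\beta Wv$ in (3). Since $\beta\rho=\varphi$, the terms containing $Wv$ cancel, and Step 1 gives
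$$\int f\rho\,d\mu=\lambda\,\mu(v)\le\mathcal R(f).$$
Now take $k=f$ in (3) to get
$$\int\varphi\;WG_\lambda f\,d\mu\le\mathcal R(f)-\mu(f)\le\mathcal I(f).$$
The same holds for $-f$. ∎

**Lemma 5 (Ambiguity is Visible Everywhere).** Let $B,O\subset E$ be nonempty open sets and let $W$ be a discrepancy. If $WG_\lambda h=0$ on $B$ for all $\lambda>0$ and all $h\in C_c^\infty(O)$, then $W=0$ on $B$. In particular, $\mathcal I$ vanishes on $C_c^\infty(O)$ only if $\mathbf Q$ is a singleton.

*Proof.* By uniqueness of Laplace transforms, $W_xp_t(x,z)=0$ for $t>0$, $x\in B$ and $z\in O$. This function solves the heat equation in $(t,z)$, so it vanishes for all $z\in E$ by Theorem B.1. Hence $WP_th=0$ on $B$ for every $h\in C_c^\infty(E)$. Letting $t\downarrow0$ gives $W=0$ on $B$. The last claim follows from Lemma 4. ∎

We now turn to the region where the models agree. A function on an open set $N$ will be called *bounded away from $\partial N$* if it is bounded outside every neighborhood of $\partial N$.

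**Lemma 6 (Limiting Laws are Time Slices).** Let $\mathbf Q$ be precise on an open set $N$ with compact boundary, and let $m\in\mathcal C$. Then $m=\rho(0,\cdot)\mu$ on $N$ for some smooth solution $\rho$ of $\partial_t\rho=L\rho$ on $\mathbb R\times N$. Moreover, $\rho(0,\cdot)$ is bounded away from $\partial N$.

*Proof.* First let $m$ be a terminal law. Shift time so that the rule acts on $[-T,0]$, and use the reference model at all other times. The law $m_t$ of $X_t$ then equals $\mu$ for $t\le-T$.

By Dynkin's formula, $\partial_tm_t(v)=m_t(Lv)$ for $v\in C_c^\infty(N)$. So $m_t=\rho(t,\cdot)\mu$ on $N$, where $\rho\ge0$ is a smooth solution of the heat equation. Since $\int_N\rho(t,\cdot)\,d\mu\le1$, interior estimates bound each derivative of $\rho$ on $\mathbb R\times A$, for every compact $A\subset N$. These bounds do not depend on the rule.

Let $V$ be a relatively compact open neighborhood of $\partial N$. Choose $\zeta\in C_c^\infty(V)$ equal to $1$ near $\partial N$, and put $\chi=(1-\zeta)1_N$. The commutator $[L,\chi]$ has coefficients compactly supported in $N$. For $f\in C_c^\infty(E)$ and $t\ge-T$, Dynkin's formula applied to $\chi P_{t-s}f$ gives
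$$\int f\chi\rho(t,\cdot)\,d\mu=\int\chi P_{t+T}f\,d\mu+\int_{-T}^t\!\int P_{t-s}f\;[L,\chi]^*\rho(s,\cdot)\,d\mu\,ds .$$
The right-hand side is at most $(1+C(t+T))\|f\|_{\mathbb L^1(\mu)}$ in absolute value. Thus $\chi\rho$ is bounded on bounded time intervals.

We may therefore apply Itô's formula to $\rho$ along the non-explosive reference process, stopped on leaving $N_1=N\setminus\overline V$. This yields
$$\sup_{\mathbb R\times N_1}\rho\le\max\Big\{1,\sup_{\mathbb R\times\partial N_1}\rho\Big\}.$$
Since $\partial N_1$ is a compact subset of $N$, this bound is also independent of the rule.

All these bounds pass to convex combinations. By the Arzelà–Ascoli theorem, the conclusion passes to vague limits. ∎

The next result turns a bound on local observables into the existence of a distant solution.

**Proposition 7 (Continuation Principle).** Let $\mathbf Q$ be precise on an open set $N$ with compact boundary, and let $O$ be an open set meeting every component of $N$. Let $\lambda>0$, and let $\nu$ be a linear functional on $C_c^\infty(O)$ such that $|\nu|\le C\mathcal I$ and
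$$\nu\big((\lambda-L)v\big)=0,\qquad v\in C_c^\infty(O\cap N).$$
Then there is a smooth function $u$ on $N$, bounded away from $\partial N$, such that $Lu=\lambda u$ on $N$ and $\nu=u\mu$ on $O\cap N$.

*Proof.* The restrictions to $C_c^\infty(O)$ of the elements of $C(\mathcal C-\mathcal C)$ form a weak-$*$ compact convex set. By (2), its support function is $C\mathcal I$. By the separation theorem, $\nu=C(m_1-m_2)$ on $O$ for some $m_1,m_2\in\mathcal C$.

By Lemma 6, $C(m_1-m_2)=\rho(0,\cdot)\mu$ on $N$, where $\rho$ solves the heat equation and $u=\rho(0,\cdot)$ is bounded away from $\partial N$. The function $(\lambda-L)\rho$ also solves the heat equation, and at time $0$ it vanishes on $O\cap N$. By Theorem B.1, it vanishes at time $0$ on every component of $N$. ∎

## 3. Rigidity in the Local Case – Ambiguity Inside the Window

Primes denote objects attached to a second weighted manifold $(E',g',\mu')$ and to an imprecise diffusion $\mathbf Q'$ on it.

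**Definition 8 (Common Window).** A *common window* is a nonempty open set $O\subset E$, identified with an open subset of $E'$ by a diffeomorphism under which $L=L'$.

On a common window we have $g=g'$, and $d\mu'/d\mu$ is locally constant.

**Theorem 9 (The Local Ergodic Limit Determines the State Space).** Let $\mathbf Q$ and $\mathbf Q'$ be imprecise diffusions on $E$ and $E'$, with a common window $O$. Suppose that

1. $\mathbf Q$ is precise outside a nonempty compact set $K\subset O$;
2. $\mathbf Q'$ is not a singleton;
3. there is $C<\infty$ such that $\mathcal I'(f)\le C\,\mathcal I(f)$ for all $f\in C_c^\infty(O)$.

Then the identity of $O$ extends to an isomorphism $\Psi:(E,g,\mu)\to(E',g',\mu')$. Moreover, $\mathbf Q'$ is precise outside $K$.

The two families need not have the same discrepancies, and nothing is assumed about where the models of $\mathbf Q'$ differ. The proof has two ingredients. The first says that the local resolvent equation has at most one solution dominated by $\mathcal I$.

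**Proposition 10 (Imprecision Selects the Resolvent).** Let $\mathbf Q$ be precise outside a nonempty compact subset $K$ of an open set $O$. Let $\lambda>0$ and $k\in C_c^\infty(O)$. Let $\nu$ be a linear functional on $C_c^\infty(O)$ with $|\nu|\le C\mathcal I$ and
$$\nu\big((\lambda-L)v\big)=\int kv\,d\mu,\qquad v\in C_c^\infty(O).$$
Then $\nu(h)=\int k\,G_\lambda h\,d\mu$ for all $h\in C_c^\infty(O)$.

*Proof.* By elliptic regularity, $\nu=u\mu$ on $O$ with $u$ smooth and $(\lambda-L)u=k$. Put $N=E\setminus(K\cup\operatorname{supp}k)$. Since $E$ is connected, each component of $N$ has a boundary point in $O$, and so meets $O$.

Proposition 7 extends $u$ to a smooth bounded solution of $(\lambda-L)u=k$ on all of $E$. By (1), $u=G_\lambda k$. The claim follows from the symmetry of $G_\lambda$. ∎

The second ingredient concerns precise semigroups only. Its proof is in Appendix A.

**Theorem 11 (Rigidity from a Filtered Heat Kernel).** Let $O$ be a common window of two weighted manifolds. Let $W\neq0$ be a differential operator of order at most two on an open set $U\subset O$, with smooth real coefficients and $W1=0$. Suppose that
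$$W(G_\lambda h-G'_\lambda h)=0\ \text{ on }U,\qquad\lambda>0,\quad h\in C_c^\infty(O). \tag{4}$$
Then the identity of $O$ extends to an isomorphism $E\to E'$.

*Proof of Theorem 9.* Let $W'$ be a discrepancy of $\mathbf Q'$, let $\varphi\in C_c^\infty(E')$ and let $\lambda>0$. Define
$$\nu(f)=\int_{E'}\varphi\;W'G'_\lambda f\,d\mu',\qquad f\in C_c^\infty(O). \tag{5}$$
By Lemma 4 and hypothesis 3, $|\nu|$ is bounded by a multiple of $\mathcal I$. Since $L=L'$ on $O$,
$$\nu\big((\lambda-L)v\big)=\int\varphi\,W'v\,d\mu',\qquad v\in C_c^\infty(O). \tag{6}$$

*Step 1: Locating the ambiguity.* Let $B\subset E'$ be a ball whose closure misses $K$, and let $\varphi$ be supported in $B$. The open set $O_1=O\setminus\overline B$ contains $K$, and (6) vanishes for $v\in C_c^\infty(O_1)$. Proposition 10, with $k=0$, shows that $\nu$ vanishes on $C_c^\infty(O_1)$.

This holds for all such $\varphi$ and all $\lambda$, so $W'=0$ on $B$ by Lemma 5. Hence $\mathbf Q'$ is precise outside $K$. By hypothesis 2, some discrepancy $W'$ is nonzero on $O$.

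*Step 2: Recovering the manifold.* Fix this $W'$, and let $\varphi\in C_c^\infty(O)$. The right-hand side of (6) equals $\int kv\,d\mu$ with $k=(d\mu'/d\mu)\,W'^*\varphi$. By Proposition 10,
$$\int\varphi\;W'G'_\lambda h\,d\mu'=\int\varphi\;W'G_\lambda h\,d\mu',\qquad h\in C_c^\infty(O).$$
So (4) holds for $W'$ with $U=O$, and Theorem 11 concludes the proof. ∎

**Corollary 11.1 (A Complete Invariant).** Let $\mathbf Q$ be an imprecise diffusion that is not a singleton and is precise outside a compact subset of an open set $O$. Let $\mathbf Q'$ be an imprecise diffusion for which $O$ is a common window, and suppose that the two families have the same set of generators on $O$. Then $\mathcal R=\mathcal R'$ on $C_c^\infty(O)$ if and only if the identity of $O$ extends to an isomorphism carrying $\mathbf Q$ onto $\mathbf Q'$.

*Proof.* If $\mathcal R=\mathcal R'$ on $C_c^\infty(O)$, Theorem 9 applies. The isomorphism $\Psi$ matches the two sets of generators on $O$, and elsewhere all generators equal the reference one. The converse is immediate. ∎

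In this situation the local limit determines, for example, the topology of $E$, the spectrum of $L$, and the best constant in the Bakry–Émery condition for $L$. The passage from equilibrium to dynamics is also explicit.

**Corollary 11.2 (Reconstruction of the Filtered Resolvent).** Let $\mathbf Q$ be precise outside a nonempty compact subset of an open set $O$. For every $\lambda>0$ and $h\in C_c^\infty(O)$, there are $v_j\in C_c^\infty(O)$ such that
$$\mathcal I\big(h-(\lambda-L)v_j\big)\to0.$$
For any such sequence and any discrepancy $W$, we have $Wv_j\to WG_\lambda h$ in the sense of distributions.

*Proof.* By Proposition 10 with $k=0$, an $\mathcal I$-continuous functional that annihilates $(\lambda-L)C_c^\infty(O)$ is zero. The first claim follows from the Hahn–Banach theorem. For the second, apply Lemma 4 to $f=h-(\lambda-L)v_j$. ∎

**Example 12 (Ornstein–Uhlenbeck Dynamics with a Distant Perturbation).** On $\mathbb R^n$, let $L=\Delta-x\cdot\nabla$, and let $b\neq0$ be a smooth vector field compactly supported in a ball $O$. Let $\mathbf Q$ consist of the two models $L$ and $L+b\cdot\nabla$. Define $\mathbf Q'$ in the same way from $L'=L-\nabla V\cdot\nabla$, where $V\neq0$ is smooth and has compact support disjoint from $\overline O$.

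The only Euclidean isometry fixing $O$ pointwise is the identity, and $L\ne L'$. By Theorem 9, for every $C$ there are $f_1,f_2\in C_c^\infty(O)$ with
$$\mathcal I(f_1)>C\,\mathcal I'(f_1),\qquad\mathcal I'(f_2)>C\,\mathcal I(f_2).$$
This holds however small $V$ is, and however far its support lies from $O$.

**Remark 1 (Switching is Essential).** Theorem 9 fails for the static bounds $\sup_\theta\mu_\theta(f)$ and $\inf_\theta\mu_\theta(f)$, where $\mu_\theta$ is the invariant law of model $\theta$. Take $E=\mathbb R$, $O=(-2,2)$ and $K=[-1,1]$. Each $\mu_\theta$ is proportional to $\mu$ on each half-line outside $K$, and $L_\theta|_O$ determines its restriction to $O$ up to a factor. So this restriction depends on the exterior of $O$ only through the two numbers $\mu((-\infty,-2])$ and $\mu([2,\infty))$.

We end the section with the related literature on inverse problems. Arendt and ter Elst (2011) recover a compact manifold from its full heat semigroup. Recovery from local dynamical or spectral data is the subject of the boundary control method (Belishev and Kurylev, 1992; Katchalov et al., 2001), which rests on the theorem of Tataru (1995). Helin et al. (2018) treat complete manifolds with data on an open set.

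That setting corresponds to (4) with $W$ replaced by the identity. A general $W$ can destroy the controllability on which the method relies. For instance, on a product $S^1\times Y$, the derivative along $S^1$ annihilates every eigenfunction coming from $Y$. Theorem 11 therefore needs an additional argument.

Closest in spirit to Proposition 10 is the work of Feizmohammadi et al. (2021), who extract a heat kernel from time-independent measurements of a fractional Laplacian. Lemma 6 reflects a familiar fact of control theory: reachable states of the heat equation are analytic away from the controls (see, e.g., Martin et al., 2016). To our knowledge, neither reachable states nor imprecise ergodic limits have previously been used to determine a manifold.

## 4. Rigidity in the Shielded Case – Ambiguity Behind the Window

We now let the ambiguity lie in a region that the observer does not see.

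Let $\Sigma$ be a closed connected manifold, and let $O=\Sigma\times(-1,1)$ be a common window of $E$ and $E'$. We call $O$ a *separating collar* if the complement of $\Sigma\times\{0\}$ has two components in each manifold. We denote these by $E_\pm$ and $E'_\pm$, where the plus sides contain $\Sigma\times(0,1)$.

**Theorem 13 (Unknown Ambiguity Determines the Precise Side).** Let $\mathbf Q$ and $\mathbf Q'$ be imprecise diffusions on $E$ and $E'$, with a separating collar $O$. Suppose that

1. $\mathbf Q$ is precise on $E_+$;
2. $\mathbf Q'$ is not a singleton;
3. there is $C<\infty$ such that $\mathcal I'(f)\le C\,\mathcal I(f)$ for all $f\in C_c^\infty(O)$.

Then the identity of $O$ extends to a Riemannian isometry $O\cup E_+\to O\cup E'_+$ that carries $L$ to $L'$. Moreover, $\mathbf Q'$ is precise on $E'_+$.

The minus sides may differ in topology, in reference dynamics and in the type of ambiguity. Both families may be precise throughout the window.

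*Proof.* Glue $E'_-\cup O$ to $O\cup E_+$ along $O$, and call the result $E''$. Since $O$ is connected, $\mu'=c\mu$ on $O$ for a constant $c>0$. Give $E''$ the measure that equals $\mu'$ on the first piece and $c\mu$ on the second. Since $\Sigma$ is compact, $E''$ is complete. It is thus a weighted manifold of finite measure, and (1) holds on it.

Let $W'$ be a discrepancy of $\mathbf Q'$, and let $\varphi\in C_c^\infty(E')$ vanish on $O\cap E'_+$. Put $u'=G'_\lambda W'^*\varphi$. The functional (5) is the restriction of $u'\mu'$ to $O$. As before, it is bounded by a multiple of $\mathcal I$, and by (6) it satisfies the hypotheses of Proposition 7 with $N=E_+$. Hence the restriction of $u'$ to $E'_-\cup O$ extends to a smooth bounded function $u''$ on $E''$ such that
$$(\lambda-L'')u''=W'^*\varphi\ \text{ on }E'_-\cup O,\qquad(\lambda-L'')u''=0\ \text{ on }E_+. \tag{7}$$

*Step 1: Locating the ambiguity.* Let $B$ be a ball with closure in $E'_+$. For this step, replace $O$ by a thinner collar disjoint from $B$, which does not change $E''$. If $\varphi$ is supported in $B$, then (7) and (1) give $u''=0$. So $u'=0$ on the collar, and Lemma 5 yields $W'=0$ on $B$.

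Thus $\mathbf Q'$ is precise on $E'_+$. By hypothesis 2 and continuity of the coefficients, some discrepancy $W'$ is nonzero on $E'_-$.

*Step 2: Recovering the precise side.* Fix this $W'$, and let $\varphi\in C_c^\infty(E'_-)$. Now (7) and (1) give $u''=G''_\lambda W'^*\varphi$. Since $u''=u'$ on $E'_-\cup O$, symmetry of the resolvents yields
$$W'(G'_\lambda h-G''_\lambda h)=0\ \text{ on }E'_-,\qquad h\in C_c^\infty(E'_-\cup O).$$
By Theorem 11, the identity of $E'_-\cup O$ extends to an isomorphism $E''\to E'$. Its restriction to $O\cup E_+$ is the required map. ∎

## 5. Conclusion

For imprecise diffusions with a reversible reference model that is known on a window, we showed that the long-run imprecision of local observables carries global information. It determines the whole state space when nontrivial ambiguity is compactly contained in the window. It determines the precise side of a separating collar when the ambiguity lies on the other side.

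Three questions remain open. We do not know whether the reference generator on the window can itself be recovered, up to the unavoidable symmetries, from the exact values of $\mathcal R$. We do not recover unobserved regions in which the models disagree. Finally, our proof of Theorem 11 needs reversibility, and we do not know whether the result holds without it.

## Appendix A. Proof of Theorem 11

Write $C_t=\cos(t\sqrt{-L})$ for the wave propagator and $d$ for the distance. By (B.1) and uniqueness of Laplace transforms, an identity such as (4) for all resolvents is equivalent to the same identity for all $P_t$, or for all $C_t$.

The first two lemmas are standard steps of the boundary control method (Belishev and Kurylev, 1992; Katchalov et al., 2001). We prove them in the form that we need.

**Lemma A.1 (Distance Representation).** Let $\omega$ be a closed ball in a common window. Define $r:E\to C(\omega)$ by $r(y)=d(\cdot,y)$, and define $r'$ likewise. Then $r$ and $r'$ are closed topological embeddings. If $A\subset E$ and $A'\subset E'$ are open and $r(A)=r'(A')$, then $\Psi=r'^{-1}\circ r:A\to A'$ is a Riemannian isometry.

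*Proof.* Cut loci are closed null sets. If $x$ is an interior point of $\omega$ outside the cut locus of $y$, then
$$y=\exp_x\big(-\tfrac12\nabla_xd(x,y)^2\big).$$
So $r$ is injective. It is continuous, and it is proper by completeness. This proves the first claim.

Given $y\in A$, choose such an $x\ne y$ that also avoids the cut locus of $\Psi y$. The formula shows that $\Psi=\exp'_x\circ\exp_x^{-1}$ near $y$, so $\Psi$ is a local diffeomorphism.

The differentials of $d(x,\cdot)$ at $y$ and of $d'(x,\cdot)$ at $\Psi y$ correspond under $\Psi$, and both have length one. As $x$ varies, the former fill an open subset of the unit cotangent sphere. Such a set determines a quadratic form, so $\Psi^*g'=g$ at $y$. ∎

**Lemma A.2 (Local Reconstruction).** Let $B(z,\varepsilon)=B'(z,\varepsilon)$ be a common window on which $\mu=\mu'$. Suppose that $C_th=C'_th$ on this ball whenever $|t|<2T$ and $h\in C_c^\infty(B(z,\varepsilon))$. Then there is a measure-preserving Riemannian isometry $B(z,T/2)\to B'(z,T/2)$ that is the identity near $z$.

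*Proof.* For any ball $B(x,a)$ and any $s>0$,
$$\overline{\operatorname{span}}\,\{C_th:\ |t|<s,\ h\in C_c^\infty(B(x,a))\}=\mathbb L^2(B(x,a+s)). \tag{A.1}$$
Finite propagation speed gives one inclusion. If $k$ is orthogonal to the left-hand side, then $C_tk$ vanishes on $(-s,s)\times B(x,a)$. Theorem B.2 then gives $k=0$ on $B(x,a+s)$, which proves the other inclusion.

Since $2\langle C_th,C_sk\rangle=\langle(C_{t+s}+C_{t-s})h,k\rangle$, the assignment $C_th\mapsto C'_th$ for $|t|<T$ preserves inner products. By (A.1), it extends to a unitary map
$$J:\mathbb L^2(B(z,T+\varepsilon))\to\mathbb L^2(B'(z,T+\varepsilon)).$$
Again by (A.1), $J$ maps $\mathbb L^2(B(x,s))$ onto $\mathbb L^2(B'(x,s))$ for $x\in B(z,\varepsilon)$ and $s\le T$. It therefore intertwines multiplication by the indicators of these balls.

Moreover, $\int C_th\,d\mu=\int h\,d\mu=\int C'_th\,d\mu'$, so $J1=1$. For finitely many such balls we conclude that
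$$\mu\Big(\bigcap_iB(x_i,s_i)\Big)=\mu'\Big(\bigcap_iB'(x_i,s_i)\Big).$$

Let $\omega$ be a closed ball about $z$ of radius less than $\frac12\min\{\varepsilon,T\}$. The last identity shows that $r$ and $r'$ push $\mu|_{B(z,T/2)}$ and $\mu'|_{B'(z,T/2)}$ forward to the same measure on $C(\omega)$. Comparing supports, the closed balls of radius $T/2$ have the same image. So do the open balls, because $r(y)(z)=d(z,y)$.

By Lemma A.1, $r'^{-1}\circ r$ is a measure-preserving isometry between the open balls. It is the identity on $\omega$, because $d=d'$ on $\omega\times\omega$. ∎

We now use the operator $W$. If its second-order part is not identically zero, put $S=W$. Otherwise $W$ is a vector field, and we put $S=W^2$. In both cases $Ww=0$ implies $Sw=0$. After shrinking $U$, the second-order coefficients of $S$ define a nonzero quadratic form $\sigma_x$ on $T_x^*E$ at every $x\in U$.

Call $y\in E$ *regular for* $x_0\in U$ if $y\neq x_0$, if $y$ is not in the cut locus of $x_0$, and if $\sigma_{x_0}(\xi)\ne0$ for the differential $\xi$ of $d(\cdot,y)$ at $x_0$. For each $x_0$, the regular points are dense in $E$.

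The next lemma says that a wave annihilated by $S$ cannot have a front arriving from a regular point. The reason is that it solves two wave equations with different speeds.

**Lemma A.3 (No Fronts from Regular Points).** Let $y$ be regular for $x_0$, and let $U_0\subset U$ be a neighborhood of $x_0$. The following holds for all sufficiently small $\eta>0$. Suppose that $w$ is smooth on $\mathbb R\times U_0$, even in $t$, and satisfies
$$\partial_t^2w=Lw,\qquad Sw=0,\qquad w(t,x)=0\ \text{ for }|t|<d(x,y)-\eta.$$
Then $w(t,x)=0$ for $x\in B(x_0,\eta)$ and $|t|<d(x_0,y)+\eta$.

*Proof.* Choose a small real number $\alpha$ with $\alpha\sigma_{x_0}(\xi)<0$, and put $\widetilde L=L+\alpha S$. On a small ball $B$ about $x_0$, the operator $\widetilde L$ is elliptic, and the differential of $d(\cdot,y)$ has length less than one in the metric of $\widetilde L$. Hence
$$H_\eta=\{(t,x):x\in B,\ t=d(x,y)-\eta\}$$
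is spacelike for $\partial_t^2-\widetilde L$.

The function $w$ solves $\partial_t^2w=\widetilde Lw$, and for small $\eta$ it has zero Cauchy data on $H_\eta$. So it vanishes on the domain of dependence of $H_\eta$. The hypersurfaces $H_\eta$ are time translates of one another. This domain therefore contains
$$\{t:|t-d(x_0,y)+\eta|<c\}\times B(x_0,c)$$
for some $c>0$ independent of $\eta$. Take $\eta<c/2$, and use the assumed vanishing and the evenness of $w$. ∎

**Lemma A.4 (Equality of Distances).** Let $\Phi$ be a diffeomorphism from an open set $A\subset E$ onto an open subset of $E'$, and write $\Phi_*h=h\circ\Phi^{-1}$. Suppose that
$$W(C_th-C'_t\Phi_*h)=0\ \text{ on }U,\qquad t\in\mathbb R,\quad h\in C_c^\infty(A). \tag{A.2}$$
Then $d(x,y)=d'(x,\Phi y)$ for all $x\in U$ and $y\in A$.

*Proof.* By symmetry, it suffices to exclude $d(x_0,y)<d'(x_0,\Phi y)$. This is an open condition, so we may assume that $y$ is regular for $x_0$.

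Choose a small ball $U_0$ about $x_0$, then a small $\eta$ as in Lemma A.3, and then $h\neq0$ supported in a sufficiently small neighborhood of $y$ inside $B(y,\eta)$. By finite propagation speed, $C'_t\Phi_*h$ vanishes on $U_0$ for $|t|<\sup_{U_0}d(\cdot,y)+\eta$, and $C_th(x)=0$ for $|t|<d(x,y)-\eta$.

Lemma A.3 applies to $w=C_th-C'_t\Phi_*h$. It shows that $C_th$ vanishes on $B(x_0,\eta)$ for $|t|<d(x_0,y)+\eta$. By Theorem B.2, $h$ vanishes on $B(x_0,d(x_0,y)+\eta)$. This ball contains the support of $h$, which is a contradiction. ∎

*Proof of Theorem 11.* Fix $x_0\in U$, and rescale $\mu'$ so that $\mu=\mu'$ near $x_0$. Off the cut locus of $x_0$, define
$$\Phi=\exp'_{x_0}\circ\exp_{x_0}^{-1}.$$
This map is the identity on a small ball $U_0\subset U$ about $x_0$. Consider the set of points near which $\Phi$ is a measure-preserving local isometry, and let $D$ be its component containing $U_0$.

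*Step 1: The data extend to $D$.* For $x\in U$, the function
$$(t,z)\mapsto W_xp_t(x,z)-W_xp'_t(x,\Phi z)$$
solves the heat equation on $(0,\infty)\times D$. By (4) it vanishes for $z\in U_0$, so by Theorem B.1 it vanishes identically. Hence (A.2) holds on every sufficiently small ball $A\subset D$. By Lemma A.4,
$$d(x,z)=d'(x,\Phi z),\qquad x\in U,\ z\in D. \tag{A.3}$$

*Step 2: $D$ contains every point that is regular for $x_0$.* Suppose not. Let $\gamma$ be the unit-speed minimizing geodesic from $x_0$ to a regular point outside $D$. Let $y=\gamma(s_*)$ be its first point outside $D$. Then $y$ is also regular for $x_0$.

Take $\eta$ as in Lemma A.3. Choose $z=\gamma(s)$ with $0<s_*-s<\eta/4$. Then choose $\varepsilon<s_*-s$ so small that $B(z,\varepsilon)\subset D$ and $\Phi$ maps this ball isometrically onto $B'(\Phi z,\varepsilon)$. For $h\in C_c^\infty(B(z,\varepsilon))$, put
$$w=C_th-(C'_t\Phi_*h)\circ\Phi\qquad\text{on }\mathbb R\times D.$$

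The function $w$ is even in $t$, solves the wave equation, and satisfies $Sw=0$ on $U_0$. The support of $h$ lies in $B(y,\eta)$. By (A.3) and finite propagation speed, both terms of $w$ vanish when $x\in U_0$ and $|t|<d(x,y)-\eta$. Lemma A.3 gives
$$w=0\ \text{ on }B(x_0,\eta)\qquad\text{for }|t|<s_*+\eta.$$

Every point of $B(z,\varepsilon)$ is joined to $x_0$ within $D$ by a curve of length at most $s_*$. Theorem B.2, applied in $D$, therefore gives $w=0$ on $B(z,\varepsilon)$ for $|t|<\eta$.

By Lemma A.2 with $2T=\eta$, there is a measure-preserving isometry $\widetilde\Phi$ on $B(z,\eta/4)$ that agrees with $\Phi$ near $z$. Both maps send the unit-speed geodesics issuing from $x_0$ to unit-speed geodesics. They consequently agree near $\gamma([s,s_*])$. So $y\in D$, which is a contradiction.

*Step 3: Conclusion.* Define $r$ and $r'$ using a closed ball $\omega\subset U_0$. The set $D$ is dense by Step 2, and $r(D)\subset r'(E')$ by (A.3). Since $r'(E')$ is closed, $r(E)\subset r'(E')$. Hypothesis (4) is symmetric in the two manifolds, so $r(E)=r'(E')$.

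By Lemma A.1, $\Psi=r'^{-1}\circ r$ is an isometry from $E$ onto $E'$. It equals $\Phi$ on the dense set $D$. Since the densities are continuous, it preserves the measure, and so it is an isomorphism.

Finally, Lemma A.4 applied to the identity of $O$ gives $r=r'$ on $O$. Hence $\Psi$ is the identity on $O$. ∎

## Appendix B. Background Notions

For heat kernels on weighted manifolds, and for the recurrence of complete weighted manifolds of finite measure, see Grigor'yan (2009).

On a complete weighted manifold, $L$ is essentially self-adjoint on $C_c^\infty(E)$. For $h\in C_c^\infty(E)$, the function $C_th$ is the smooth solution of $\partial_t^2w=Lw$ with initial data $(h,0)$. Its support lies within distance $|t|$ of the support of $h$ (Chernoff, 1973). In particular, $\int C_th\,d\mu$ is constant in $t$. The spectral theorem gives
$$G_\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt,\qquad\lambda G_{\lambda^2}=\int_0^\infty e^{-\lambda t}C_t\,dt. \tag{B.1}$$

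In the next two statements, $N$ is a connected open subset of a weighted manifold, $d_N$ is its intrinsic distance, and $A\subset N$ is a nonempty open set.

**Theorem B.1 (Unique Continuation on a Time Slice; Landis and Oleinik, 1974; Lin, 1990).** Let $\rho$ be a smooth solution of $\partial_t\rho=L\rho$ on $(a,b)\times N$, and let $t_0\in(a,b)$. If $\rho(t_0,\cdot)$ vanishes on $A$, then it vanishes on $N$.

Under this hypothesis all space and time derivatives of $\rho$ vanish on $\{t_0\}\times A$, since $\partial_t^j\rho=L^j\rho$. So $\rho$ vanishes there to infinite order, as Lin's formulation requires.

**Theorem B.2 (Unique Continuation for Waves; Tataru, 1995; see also Katchalov et al., 2001).** Let $w\in\mathbb L^2_{\mathrm{loc}}$ solve $\partial_t^2w=Lw$ on $(-T,T)\times N$, and let it vanish on $(-T,T)\times A$. Then $w$ vanishes on $\{(t,x):|t|+d_N(x,A)<T\}$.

The version for $\mathbb L^2_{\mathrm{loc}}$ solutions follows from the one for smooth solutions by mollifying in time.
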